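# Allocating a simulation budget under probabilistic constraints: A $T^{-2/3}$ law for posterior-mean selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Service providers often use simulation to choose a resource plan that must meet probabilistic service-level constraints. Chen, Gao, Chen, and Du (2023) posed this task as minimizing a Bayesian expected opportunity cost (EOC) with $T$ replications, the final plan being chosen by posterior means. Their allocation maximizes a lower bound on the almost-sure rate of decay of the EOC. We keep their selection rule and optimize both the exact rate and the mean of the EOC. Outputs are independent Bernoulli variables, the prior density is positive and Lipschitz on the closed unit cube, and selecting no plan costs one unit. A single algorithm attains the largest possible almost-sure rate at every interior instance with a unique, strictly feasible optimum. Its prior mean EOC exceeds the perfect-information cost by $(C^*+o(1))T^{-2/3}$, with $C^*$ explicit. Under this selection rule, no policy has a better order, and no policy whose smallest sample size grows uniformly has a better constant. By contrast, the earlier allocation has excess cost of order at least $T^{-1/2}$, even when it is computed from the true parameters.

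**KEY WORDS**

Bayes risk, expected opportunity cost, optimal computing budget allocation, optimal stopping, ranking and selection

## 1 | INTRODUCTION

Hospitals, call centers, and public offices commonly state their service goals as probabilities. An emergency department, for example, may want the staffing plan that best serves its semiurgent patients, provided that urgent patients are seen on time with a prescribed probability. Such probabilities usually have to be estimated by simulation. Replications are expensive, so the analyst must decide how to divide them among the candidate plans.

Chen et al. (2023) gave a Bayesian optimal computing budget allocation (OCBA) formulation of this problem. After $T$ replications, the analyst selects the plan that is best and feasible according to the posterior means. The selection is judged by its posterior expected opportunity cost (EOC). Their Theorem 1 bounds the exponential rate of decay of the EOC from below, and their Theorem 2 finds the allocation that maximizes the bound.

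This leaves two gaps. First, the bound is not the true rate, and its maximizer can lose an unbounded factor in rate. Second, the EOC is random, and even its true rate says little about its mean. The mean is governed by rare instances in which the best plan barely satisfies a constraint.

This paper closes both gaps with one algorithm (Theorem 3). We assume independent Bernoulli outputs and a prior density bounded away from zero and infinity. We also charge one unit when no plan is selected.

1. At every interior instance with a unique, strictly feasible optimum, the EOC of the algorithm decays almost surely at a rate that no policy can exceed.
2. If the prior density is also Lipschitz, the prior mean of its EOC exceeds the perfect-information cost by $(C^*+o(1))T^{-2/3}$, where $C^*$ is given in Equation (6). For posterior-mean selection, this order is optimal among all policies. The constant is optimal among policies that guarantee every plan a growing number of replications.

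The second statement is the main contribution. It cannot be obtained by improving the allocation ratios: the ratios of Chen et al. and the exactly rate-optimal ratios both leave an excess of order at least $T^{-1/2}$ (Proposition 1).

The reason is an asymmetry in the costs. Accepting a barely infeasible plan costs little, whereas discarding a barely feasible best plan costs the whole gap to the runner-up. Rate-optimal ratios give such a plan a large share of the budget, and with probability bounded away from zero it ends up looking infeasible. Our algorithm simulates it for order $T^{2/3}$ replications and then stops as soon as it looks feasible.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 develops the bounds and the algorithm. Section 5 gives two examples, and Section 6 concludes. The lemmas and Proposition 1 are proved in the Supporting Information at the end.

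## 2 | LITERATURE REVIEW

We group the related work by its performance criterion.

The first stream fixes the true parameters and studies exponential rates. Glynn and Juneja (2004) derived rate-optimal static allocations for ranking and selection, and Hunter and Pasupathy (2013) extended them to stochastic constraints. Pujowidianto et al. (2013) introduced opportunity cost into the constrained problem. Russo (2020) found the optimal rate of posterior convergence over all adaptive policies without constraints. Yang et al. (2025) obtained the constrained counterpart for Gaussian outputs, and Bian and Tan (2025) treated linear bandits. Our Theorem 1 adapts Russo's Laplace argument to the EOC, and its rate has the structure found by Hunter and Pasupathy and by Yang et al. We claim no new technique for that step. Posterior rates should not be read as frequentist error exponents; see Li and Wan (2026) on the limits of tracking rate-optimal ratios.

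The second stream averages over the prior, as Lai (1987) did for cumulative regret. For unconstrained Bernoulli selection, Komiyama et al. (2024) showed that near ties make the optimal mean opportunity cost of order $1/T$. Huang et al. (2026) studied the mean error probability, with and without abstention. We borrow from this stream the localization to nearly degenerate instances, and from Komiyama et al. the use of a pilot stage to detect them. These papers have no stochastic constraints. We know of no earlier derivation of the order $T^{-2/3}$, or of its constant, for constrained selection.

Several classical ideas also enter. That optional stopping can favor a chosen conclusion is well known (Anscombe, 1954), and it underlies the approval model of Henry and Ottaviani (2019). Our lower bound combines a last-exit decomposition with the path-switching argument of Karlin and McGregor (1959) and the monotone-likelihood-ratio reasoning of Karlin and Rubin (1956).

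## 3 | PROBLEM DESCRIPTION

We first recall the model of Chen et al. (2023) and then define the two criteria.

### 3.1 | Selection with probabilistic measures

There are $K\ge2$ solutions (plans), indexed by $\Theta=\{1,\dots,K\}$, and $H\ge1$ constraints with limits $\alpha_h\in(0,1)$. Index $h=0$ denotes the objective. Replication $j$ of solution $i$ returns indicators $X_{hij}$, $h=0,\dots,H$, of missed performance goals. Given $p=(p_{hi})\in\Omega=[0,1]^{(H+1)\times K}$, these are independent Bernoulli$(p_{hi})$ variables, as in the likelihood of Chen et al. Write $Z_{hi}(n)=\sum_{j\le n}X_{hij}$ and $\sigma_h^2=\alpha_h(1-\alpha_h)$.

Solution $i$ is *feasible* under $\psi\in\Omega$ if $\psi_{hi}\le\alpha_h$ for all $h\ge1$. Let $b(\psi)$ be the feasible solution with the smallest $\psi_{0i}$, with ties broken by index. Set $b(\psi)=\emptyset$ if no solution is feasible. When $b(\psi)\neq\emptyset$, let $g(\psi)$ be the objective gap between $b(\psi)$ and the best other feasible solution, or $1$ if there is no other.

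The index $b(\psi)$ is determined by comparing each $\psi_{hk}$, $h\ge1$, with $\alpha_h$, and each $\psi_{0k}$ with each $\psi_{0k'}$, $k'\ne k$. We call $|\psi_{hk}-\alpha_h|$ and $|\psi_{0k}-\psi_{0k'}|$ the *constraint margins* and *objective margins* of $\psi$.

An instance $p$ is *regular* if it lies in the interior of $\Omega$, has a unique optimal solution $b$, and satisfies $p_{hb}<\alpha_h$ for all $h\ge1$. Regular instances form an open set on which $b(\cdot)$ is locally constant.

### 3.2 | The Bayesian OCBA formulation

For each budget $T$, a *policy* chooses $T$ replications sequentially, using past outputs and possibly independent randomization. It may depend on $T$. Let $N_i$ be the final number of replications of solution $i$. For almost-sure statements, all budgets use the same array $(X_{hij})$.

The prior has a density $f$ on $\Omega$ and may correlate the solutions.

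**Assumption 1.** There are constants with $0<\underline f\le f\le\overline f<\infty$ on $\Omega$.

**Assumption 2.** The density $f$ is Lipschitz with constant $L$.

Assumption 1 follows from the prior assumption of Chen et al. Assumption 2 is additional and is needed only for results on the mean.

The posterior density is proportional to $f\mathcal L_T$, where
$$\mathcal L_T(\psi)=\prod_{h,i}\psi_{hi}^{Z_{hi}(N_i)}(1-\psi_{hi})^{N_i-Z_{hi}(N_i)}.$$
Let $\Psi$ have this law, with expectation $\mathbb E_T$ and mean $\hat p$. The selected solution is $\hat b=b(\hat p)$. With weights $\varpi_h>0$, the opportunity cost of $k\in\Theta$ is
$$OC(k,\psi)=\sum_{h=1}^H\varpi_h(\psi_{hk}-\alpha_h)^++\begin{cases}(\psi_{0k}-\psi_{0,b(\psi)})^+,&b(\psi)\ne\emptyset,\\ 1,&b(\psi)=\emptyset.\end{cases}\tag{1}$$
Chen et al. leave the Bayesian cost undefined when $\hat b=\emptyset$. We extend their unit penalty by setting $OC(\emptyset,\psi)=1$. The Bayesian EOC is $EOC_T=\mathbb E_T[OC(\hat b,\Psi)]$.

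The first criterion is the almost-sure rate of decay of $EOC_T$ at a fixed $p$. The second is its mean when $p$ is drawn from the prior. Even perfect information leaves a cost of $\mathbf 1\{b(p)=\emptyset\}$. We therefore define the *loss* $\ell(k,p)=OC(k,p)-\mathbf 1\{b(p)=\emptyset\}$, which is bounded, nonnegative, and zero at $k=b(p)$. The *excess mean EOC* is
$$R_T=\mathbb E[\ell(\hat b,p)]=\mathbb E[EOC_T]-P\{b(p)=\emptyset\}.\tag{2}$$
Minimizing $R_T$ is the same as minimizing $\mathbb E[EOC_T]$.

A policy is *exploring* if $\min_iN_i\ge\nu_T$ always holds for some deterministic $\nu_T\to\infty$. The growth may be arbitrarily slow. This is a uniform version of the condition $N_i\to\infty$ imposed by Chen et al.

Throughout, $K$, $H$, the $\alpha_h$, the $\varpi_h$, and $f$ are fixed as $T\to\infty$.

## 4 | SOLUTION METHODOLOGY

We bound what any policy can achieve under each criterion and then give an algorithm that meets both bounds. The following lemma lets us pass from posterior means to sample counts.

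**Lemma 1.** *Under Assumption 1, whenever $N_i\ge1$,*
$$|\hat p_{hi}-Z_{hi}(N_i)/N_i|\le(\overline f/\underline f)\,N_i^{-1/2}.$$
*Under Assumptions 1 and 2, with $B=1+L/(4\underline f)$, for every $h\ge1$,*
$$\big|(N_i+2)(\hat p_{hi}-\alpha_h)-\big(Z_{hi}(N_i)-\alpha_hN_i\big)\big|\le B.\tag{3}$$

*Proof.* See EC.1. □

### 4.1 | Exact rate of decay of Bayesian EOC

Let $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. For a regular $p$ with $b=b(p)$ and a probability vector $\rho$ on $\Theta$, define
$$G_i(\rho,p)=\inf_{0<y\le x<1}\{\rho_b\,d(p_{0b},x)+\rho_i\,d(p_{0i},y)\},$$
$$\Gamma(\rho,p)=\min\Big\{\rho_b\min_{h\ge1}d(p_{hb},\alpha_h),\ \min_{i\ne b}\Big[G_i(\rho,p)+\rho_i\sum_{h\ge1:\,p_{hi}>\alpha_h}d(p_{hi},\alpha_h)\Big]\Big\}.\tag{4}$$
The infimum is zero if $p_{0i}\le p_{0b}$ or $\rho_b+\rho_i=0$. Otherwise it is attained at $x=y=(\rho_bp_{0b}+\rho_ip_{0i})/(\rho_b+\rho_i)$. Hence $\Gamma$ is jointly continuous. It is concave in $\rho$ because it is an infimum of linear functions. Let $\Gamma^*(p)=\max_\rho\Gamma(\rho,p)$.

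**Theorem 1.** *Suppose Assumption 1 holds and $p$ is regular. Almost surely, every policy satisfies*
$$\limsup_{T\to\infty}-\frac1T\log EOC_T\le\Gamma^*(p).$$
*Moreover, along any sequence of budgets on which $N_i\to\infty$ and $N_i/T\to\rho_i$ for all $i$, we have $-T^{-1}\log EOC_T\to\Gamma(\rho,p)$.*

*Proof.* By the strong law, almost surely $\max_{n\le T}|Z_{hi}(n)-np_{hi}|=o(T)$ for all $h,i$. Fix such a path and a sequence of budgets on which $N/T\to\rho$. Uniformly on compact subsets of the interior of $\Omega$,
$$\lambda_T(\psi):=\frac1T\log\frac{\mathcal L_T(\psi)}{\mathcal L_T(p)}\to-D(\psi),\qquad D(\psi)=\sum_i\rho_i\sum_{h=0}^Hd(p_{hi},\psi_{hi}).$$
The cost $OC(b,\cdot)$ vanishes outside
$$A=\bigcup_{h\ge1}\{\psi_{hb}\ge\alpha_h\}\ \cup\ \bigcup_{i\ne b}\{\psi_{0i}\le\psi_{0b},\ \psi_{hi}\le\alpha_h\text{ for all }h\ge1\}.$$
Minimizing over each piece shows that the infimum of $D$ over $A\cap\operatorname{int}\Omega$ is $\Gamma(\rho,p)$.

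For small $\varepsilon>0$, projecting every coordinate onto $[\varepsilon,1-\varepsilon]$ maps $A$ into itself. It multiplies $\mathcal L_T$ by at least $(1-\varepsilon)^{T(H+1)}$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives
$$\limsup_T\ \sup_A\lambda_T\le-\Gamma(\rho,p),\qquad\limsup_T\ \sup_\Omega\lambda_T\le0.$$
The second bound, together with integration over small balls around $p$, shows that $\int fe^{T\lambda_T}=e^{o(T)}$.

Let $A^\circ$ be the subset of $\operatorname{int}\Omega$ defined like $A$ but with strict inequalities. It is open and dense in $A\cap\operatorname{int}\Omega$, and $OC(b,\cdot)$ is locally bounded away from zero on it. Integrating over small balls in $A^\circ$ gives a lower bound that matches the first upper bound above. Thus
$$-T^{-1}\log\mathbb E_T[OC(b,\Psi)]\to\Gamma(\rho,p).$$
For $k\ne b$, including $k=\emptyset$, the cost $OC(k,\cdot)$ is bounded away from zero near $p$, so the corresponding limit is $0$.

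The first claim follows by compactness of the simplex. If all $N_i\to\infty$, Lemma 1 gives $\hat p\to p$. Then $\hat b=b$ eventually, which proves the second claim. □

*Remark 1.* The bound of Chen et al. is $\min_i\rho_i\eta_i$, and their allocation is $\rho_i\propto1/\eta_i$. With cut points $c_i\in(p_{0b},p_{0i})$ for the feasible $i\ne b$, their scores are:

- $\eta_i=d(p_{0i},c_i)$ for feasible $i\neq b$;
- $\eta_i=d(p_{hi},\alpha_h)$ for infeasible $i$, where $h$ is the most violated constraint;
- $\eta_b$ equal to the smallest of the numbers $d(p_{hb},\alpha_h)$ and $d(p_{0b},c_i)$.

If $y\le x$, then $x\ge c_i$ or $y\le c_i$. It follows that $\min_i\rho_i\eta_i\le\Gamma(\rho,p)$, so Theorem 1 implies their lower bound on the rate of the EOC.

### 4.2 | Optimality bound for the mean of Bayesian EOC

For $h\ge1$ and $i\in\Theta$, define the *face*
$$\mathcal F_{hi}=\{\psi\in\operatorname{int}\Omega:\ \psi_{hi}=\alpha_h,\ \text{all other margins are positive},\ b(\psi)=i\}.\tag{5}$$
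It has positive Lebesgue measure in the hyperplane $\psi_{hi}=\alpha_h$. Integrating with respect to that measure, set
$$C^*=\sum_{h=1}^H\kappa_h\sum_{i=1}^K\int_{\mathcal F_{hi}}g(\psi)^{2/3}f(\psi)\,d\psi,\qquad\kappa_h=\frac34\Big(\frac{\varpi_h\sigma_h^4}{\pi}\Big)^{1/3}.\tag{6}$$
Let $C^\circ$ be the same expression with $g$ replaced by
$$g^\circ(\psi)=\min\{\ell(k,\psi):k\in\Theta\cup\{\emptyset\},\ k\ne i\}.$$
Since $g^\circ>0$ on each face, $C^\circ>0$.

Near a face, the problem reduces to one random walk. Fix $\alpha\in(0,1)$, and put $\sigma^2=\alpha(1-\alpha)$ and $\delta=T^{-1/5}$. Under $P_\theta$, let $Y_1,Y_2,\dots$ be independent Bernoulli$(\alpha+\theta)$ variables. Define
$$S_n=\sum_{j\le n}(Y_j-\alpha),\qquad U(m,M,a)=\{S_n>a\text{ for all }m\le n\le M\}.$$
Lemma 2 evaluates the two errors of the rule that waits until time $m$ and then accepts at the first opportunity. Lemma 3 shows that no other rule does better to first order.

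**Lemma 2.** *Uniformly over $|a|\le\log T$ and integers $T^{5/8}\le m\le T^{5/6}$ and $T-K\lceil\sqrt T\rceil\le M\le T$,*
$$\int_0^{5\delta}\theta\,P_\theta\{U(m,M,a)^c\}\,d\theta=(1+o(1))\frac{\sigma^2}{2m},\tag{7}$$
$$\int_{-5\delta}^0P_\theta\{U(m,M,a)\}\,d\theta=(1+o(1))\frac{\sigma\sqrt m}{\sqrt{8\pi}\,T}.\tag{8}$$

*Proof.* See EC.2. □

**Lemma 3.** *Fix $B\ge0$ and $\varpi,g>0$. Let $\tau$ be a stopping time of $(Y_j)$ with values in $\{0,\dots,T\}\cup\{\infty\}$ such that $S_\tau\le B$ on $\{\tau<\infty\}$. Uniformly over such $\tau$,*
$$\varpi\int_0^{5\delta}\theta P_\theta\{\tau<\infty\}\,d\theta+g\int_{-5\delta}^0P_\theta\{\tau=\infty\}\,d\theta\ \ge\ (1-o(1))\frac34\Big(\frac{\varpi g^2\sigma^4}{\pi T^2}\Big)^{1/3}.\tag{9}$$

*Proof.* See EC.3. □

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Every policy satisfies $\liminf_T T^{2/3}R_T\ge C^\circ>0$. Every exploring policy satisfies $\liminf_T T^{2/3}R_T\ge C^*$.*

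*Proof.* Fix $\varepsilon>0$, and let $\mathcal F^\varepsilon_{hi}$ be the part of $\mathcal F_{hi}$ where all other margins exceed $\varepsilon$. Let $e_{hi}$ be the unit vector of coordinate $(h,i)$. For large $T$, the slabs
$$\{\psi+\theta e_{hi}:\psi\in\mathcal F_{hi}^\varepsilon,\ |\theta|\le5\delta\}$$
lie in $\Omega$ and are disjoint for different pairs $(h,i)$.

Fix $\psi\in\mathcal F^\varepsilon_{hi}$. Put $p=\psi+\theta e_{hi}$, $Y_j=X_{hij}$, and $\alpha=\alpha_h$. Let $\mathcal G$ be generated by all the other output sequences and the policy's randomization. These variables are independent of $(Y_j)$, and their law does not involve $\theta$.

Set $\tau=N_i$ if $\hat b=i$, and $\tau=\infty$ otherwise. Given $\mathcal G$, the run is a deterministic function of $(Y_j)$ and reads only its first $N_i$ terms. Hence $\tau$ is a stopping time. Selecting $i$ requires $\hat p_{hi}\le\alpha_h$, so Equation (3) gives $S_\tau\le B$ on $\{\tau<\infty\}$.

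For $\theta>0$, we have $\ell(i,p)\ge\varpi_h\theta$. For $\theta\le0$ and $k\ne i$, we have $\ell(k,p)=\ell(k,\psi)$. Therefore
$$\ell(\hat b,p)\ge\varpi_h\theta^+\mathbf 1\{\tau<\infty\}+g^\circ(\psi)\mathbf 1\{\theta\le0,\ \tau=\infty\}.\tag{10}$$
Applying Lemma 3 conditionally on $\mathcal G$ and then averaging yields
$$\liminf_TT^{2/3}\int_{-5\delta}^{5\delta}\mathbb E_p[\ell(\hat b,p)]\,d\theta\ge\kappa_h\,g^\circ(\psi)^{2/3},\tag{11}$$
where $\mathbb E_p$ is expectation given $p$. On the slab, $f(p)\ge f(\psi)-5L\delta$. Apply Fatou's lemma in $\psi$, sum over the slabs, and let $\varepsilon\downarrow0$. This proves the first claim.

For an exploring policy, let $E_T$ be the event that $|Z_{h'k}(n)/n-\psi_{h'k}|\le\varepsilon/2$ for all $k\ne i$, $h'\ge1$, and $n\ge\nu_T$. This event belongs to $\mathcal G$, and its probability tends to one by the strong law. For large $T$, Lemma 1 shows that on $E_T$ every $k\ne i$ that is infeasible under $\psi$ is also infeasible under $\hat p$.

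Consequently, on $E_T$ any selection other than $i$ is either $\emptyset$ or a feasible solution. When $\theta\le0$, its loss is at least $g(\psi)$. Thus Equation (10) holds on $E_T$ with $g$ in place of $g^\circ$. Equation (11) then holds with $g$ as well, and the second claim follows as before. □

Allocations based on the usual ratios fall short of this bound by a power of $T$.

**Proposition 1.** *Under Assumptions 1 and 2, $\liminf_T T^{1/2}\,\mathbb E[\ell(\hat b,p)]>0$ for each of the following:*

1. *equal allocation;*
2. *the allocation in Theorem 2 of Chen et al. (2023), computed from the true $p$;*
3. *any allocation whose ratios maximize $\Gamma(\cdot,p)$ at the true $p$;*
4. *the iterative algorithm of Chen et al., stopped at $T$ replications, with fixed tuning parameters and a sufficiently large constant initial sample size.*

*Each rule may be completed arbitrarily where it is undefined.*

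*Proof.* See EC.4. □

*Remark 2.* Theorem 2 holds for every selection rule that recommends only solutions feasible under $\hat p$, because the proof uses nothing else about the rule.

That requirement cannot be dropped. Allocate equally, put $r=(K\log T/T)^{1/2}$, and choose the best sample objective among solutions whose sample constraints are at most $\alpha_h+r$. With probability $1-O(T^{-2})$, all sample errors are at most $r$. The loss is then $O(r)$, and it is zero unless some margin of $p$ is at most $2r$. The mean loss is therefore $O(\log T/T)$. So $T^{-2/3}$ is the cost of insisting that the recommended plan be estimated to meet its service levels.

### 4.3 | Sampling algorithm and convergence analysis

Weighting Equation (7) by $\varpi_h$ and Equation (8) by $x$, and minimizing the sum over $m$, suggests the sample size
$$m_h(x)=\Big\lceil2\big(\pi\varpi_h^2\sigma_h^2T^2/x^2\big)^{1/3}\Big\rceil.\tag{12}$$
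Algorithm 1 uses it when a pilot sample lies near a face, and uses rate-optimal ratios otherwise. Its sampling decisions do not involve the prior.

---

**ALGORITHM 1** Sample allocation with boundary stopping

0. **Initialize:** Set $n_0=\lceil\sqrt T\rceil$, $n_1=\lceil T/\log T\rceil$, and $\delta=T^{-1/5}$, with $T$ large enough that $n_0\le n_1\le T/K$.
1. **Simulate:** Run $n_0$ replications of each solution. Let $q$ be the matrix of sample means.
2. **Classify:** For $h\ge1$, let $q'$ be $q$ with $q_{hi}$ replaced by $\alpha_h$. Call $(h,i)$ *critical* if $|q_{hi}-\alpha_h|\le4\delta$, every other margin of $q$ exceeds $4\delta$, and $b(q')=i$. At most one pair is critical. If there is one, go to Step 3; otherwise, go to Step 4.
3. **Stop at the boundary:** Set $m=m_h(g(q'))$. Simulate solution $i$ until the budget runs out or its count $n$ satisfies
$$n\ge m\quad\text{and}\quad Z_{hi}(n)\le\alpha_hn-\log T.$$
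Give any remaining budget to the other solutions. Go to Step 5.
4. **Allocate by ratios:** Let $\hat\rho$ maximize $\Gamma(\cdot,q)$ if $q$ is regular, and let $\hat\rho$ be uniform otherwise. Raise the count of each solution $k$ to $n_1+\lfloor\hat\rho_k(T-Kn_1)\rfloor$. Assign the leftover replications arbitrarily.
5. **Select:** Output $\hat b=b(\hat p)$.

---

**Theorem 3.** *Algorithm 1 is exploring and has the following properties.*

*(a) Under Assumption 1, at every regular $p$, almost surely*
$$\lim_{T\to\infty}-\frac1T\log EOC_T=\Gamma^*(p).$$

*(b) Under Assumptions 1 and 2,*
$$\lim_{T\to\infty}T^{2/3}R_T=C^*.$$

*It therefore attains both the rate bound of Theorem 1 and the bound of Theorem 2 for exploring policies.*

*Proof.* The policy is exploring because every $N_k\ge\sqrt T$.

(a) Almost surely $q\to p$. Suppose a pair $(h,i)$ were critical for infinitely many $T$. Then $p_{hi}=\alpha_h$, and $q'\to p$ along those budgets, so $i=b(p)$. This contradicts regularity.

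Hence Step 4 is eventually always used, with $q$ regular, and $N/T-\hat\rho\to0$. By continuity of $\Gamma$, every limit point of $N/T$ maximizes $\Gamma(\cdot,p)$. Applying Theorem 1 along subsequences proves (a).

(b) By Theorem 2, it suffices to bound $R_T$ from above. Put $r=T^{-1/2}\log^2T$. Let $E$ be the event that, for all $h$ and $k$,
$$|Z_{hk}(n)/n-p_{hk}|\le\begin{cases}\delta/2&\text{for } n_0\le n\le T,\\ r/2&\text{for } n_1\le n\le T.\end{cases}$$
Since $n_0\delta^2\ge T^{1/10}$ and $n_1r^2\ge\log^3T$, Hoeffding's inequality gives $P_p(E^c)=O(T^{-2})$ uniformly in $p$.

From now on we work on $E$, with $T$ large and $p\in\operatorname{int}\Omega$. Each margin of $q$ is within $\delta$ of the same margin of $p$. By Lemma 1, $\|\hat p-p\|_\infty\le\delta$, and $\|\hat p-p\|_\infty\le r$ when Step 4 is used.

*Contribution of Step 4.* There are three cases.

- All constraint margins of $p$ exceed $r$. Then $p$ and $\hat p$ have the same feasible set. The loss is at most $2r$, and it is zero unless an objective margin is at most $2r$. Since $f$ is bounded, this case contributes $O(r^2)$.
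- One constraint margin of $p$ is at most $r$, and a second margin is at most $5\delta$. The two margins involve different coordinates, so this case has prior probability $O(r\delta)=O(T^{-7/10}\log^2T)$.
- The margin of $(h,i)$ is at most $r$, and all other margins exceed $5\delta$. The first two conditions of Step 2 then hold for $(h,i)$, so $b(q')\ne i$. The points $p$, $\hat p$, and $q'$ agree on every comparison except possibly $(h,i)$. Solution $i$ is not optimal even when that comparison favors it. Hence $b(p)=b(q')=b(\hat p)$, and the loss is zero.

Step 4 therefore contributes $o(T^{-2/3})$.

*Contribution of Step 3.* Suppose $(h,i)$ is critical, and write $p=\psi+\theta e_{hi}$ with $\psi_{hi}=\alpha_h$. Then $|\theta|\le5\delta$, and all other margins of $p$ exceed $3\delta$. So $p$, $\hat p$, $q'$, and $\psi$ agree on all other comparisons. With $g=g(\psi)$, it follows that
$$\psi\in\mathcal F_{hi},\qquad g>3\delta,\qquad|g(q')-g|\le\delta.$$
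Moreover, $\hat b=i$ exactly when $\hat p_{hi}\le\alpha_h$. Otherwise $\hat b$ is the best other feasible solution, or $\emptyset$ if there is none. By Equation (1),
$$\ell(\hat b,p)=\varpi_h\theta^+\mathbf 1\{\hat b=i\}+g\,\mathbf 1\{\theta\le0,\ \hat b\ne i\}.\tag{13}$$

Set $m^-=m_h(g+\delta)$, $m^+=m_h(g-\delta)$, and $M=T-(K-1)n_0$. These numbers are deterministic given $\psi$. Since $3\delta<g\le1$, we have $m^+=O(T^{4/5})$ and, uniformly in $\psi$,
$$T^{5/8}\le m^-\le m\le m^+\le T^{5/6},\qquad m\le N_i\le M.$$

Let $S_n=Z_{hi}(n)-\alpha_hn$. If $\hat b=i$, Equation (3) gives $S_{N_i}\le B$, so $U(m^-,M,B)$ fails. If $\hat b\ne i$, it gives $S_{N_i}>-B\ge-\log T$. The stopping condition of Step 3 was then never met, so $U(m^+,M,-\log T)$ holds.

Insert these inclusions into Equation (13), drop the restrictions to $E$ and to Step 3, and integrate over $\theta$ by Lemma 2. Since $f(p)=(1+o(1))f(\psi)$ uniformly, the pair $(h,i)$ contributes at most
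$$(1+o(1))\int_{\mathcal F_{hi}\cap\{g>3\delta\}}\Big[\frac{\varpi_h\sigma_h^2}{2m^-}+\frac{g\,\sigma_h\sqrt{m^+}}{\sqrt{8\pi}\,T}\Big]f\,d\psi.$$
By Equation (12), this equals
$$(1+o(1))\,\kappa_hT^{-2/3}\int_{\mathcal F_{hi}\cap\{g>3\delta\}}\Big[\frac13(g+\delta)^{2/3}+\frac23\,g\,(g-\delta)^{-1/3}\Big]f\,d\psi.$$
The bracket is uniformly bounded on $\{g>3\delta\}$ and tends to $g^{2/3}$. Dominated convergence and summation over $(h,i)$ give $\limsup_T T^{2/3}R_T\le C^*$. □

The two criteria are compatible because they concern different instances. Any fixed regular instance is eventually handled by Step 4. The mean is determined by a shrinking layer around the faces, which is handled by Step 3.

## 5 | ILLUSTRATIVE EXAMPLES

Both examples take $K=2$ and $H=1$.

### 5.1 | Gain in the almost-sure rate

Let solution 1 be strictly feasible, and let $p_{02}>p_{01}$ and $p_{12}=\alpha_1+\varepsilon$. The scores in Remark 1 are $\eta_1=d(p_{11},\alpha_1)$ and $\eta_2=d(\alpha_1+\varepsilon,\alpha_1)=O(\varepsilon^2)$. The allocation of Chen et al. has $\rho_1=\eta_2/(\eta_1+\eta_2)$. By Theorem 1, its true rate is at most $\rho_1\eta_1=O(\varepsilon^2)$.

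On the other hand, $\Gamma^*(p)\ge\min\{\eta_1/2,\,G_2((\tfrac12,\tfrac12),p)\}$, which is positive and independent of $\varepsilon$. The ratio of the two rates is thus unbounded as $\varepsilon\downarrow0$. The earlier allocation spends almost the whole budget on the feasibility of a solution that its objective already rules out.

### 5.2 | The constant for a uniform prior

Let $f\equiv1$. On either face, the other solution is infeasible with probability $1-\alpha_1$, in which case $g=1$. Otherwise the gap contributes $\int_0^1x^{2/3}(1-x)\,dx=9/40$. Hence
$$C^*=\frac32\Big(\frac{\varpi_1\alpha_1^2(1-\alpha_1)^2}{\pi}\Big)^{1/3}\Big(1-\frac{31\alpha_1}{40}\Big).$$
For a 90% service level and $\varpi_1=1$, this gives $C^*\approx0.19$.

## 6 | CONCLUSION

This paper studied the Bayesian OCBA problem with probabilistic constraints and posterior-mean selection. One algorithm attains the best almost-sure rate at every regular instance. For positive Lipschitz priors, it also attains the best order $T^{-2/3}$ for the excess mean EOC, with the best constant among exploring policies. The gain in order comes from deciding when to stop simulating a borderline solution.

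The results are asymptotic, and the thresholds in Algorithm 1 were chosen for the proofs and have not been tuned for small budgets. We have not determined the best constant for policies that may leave some solutions almost unsampled; it lies between $C^\circ$ and $C^*$. Other open directions are dependent measures within a replication and budgets that are not known in advance.

## SUPPORTING INFORMATION

### EC.1 | Proof of Lemma 1

Write $n=N_i$ and $z=Z_{hi}(n)$. Under the uniform prior, $\Psi_{hi}$ has the Beta$(z+1,n-z+1)$ posterior. Its standard deviation is at most $1/(2\sqrt n)$, and its mean is within $1/(n+2)\le1/(2\sqrt n)$ of $z/n$. Its mean absolute deviation from $z/n$ is therefore at most $n^{-1/2}$. The posterior density under $f$ is at most $\overline f/\underline f$ times the posterior density under the uniform prior. This proves the first bound.

For the second, let $x=\psi_{hi}$ and fix the other coordinates. The derivative of $x^{z+1}(1-x)^{n-z+1}$ is $\{z+1-(n+2)x\}x^z(1-x)^{n-z}$. Since $f$ is Lipschitz, integration by parts gives
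$$\int_0^1\{z+1-(n+2)x\}\,x^z(1-x)^{n-z}f\,dx=-\int_0^1x(1-x)\,\frac{\partial f}{\partial x}\,x^z(1-x)^{n-z}\,dx.$$
Almost everywhere, $x(1-x)|\partial f/\partial x|\le Lf/(4\underline f)$. Integrating over the other coordinates against their likelihood factors and normalizing yields $|z+1-(n+2)\hat p_{hi}|\le L/(4\underline f)$. Equation (3) follows because $|1-2\alpha_h|\le1$. □

### EC.2 | Proof of Lemma 2

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\sigma_\theta^2=(\alpha+\theta)(1-\alpha-\theta)$.

*Coupling.* We use the Skorokhod embedding. Let $\widetilde W$ be a standard Brownian motion and $t_0=0$. Let $t_n$ be the first time after $t_{n-1}$ at which $\widetilde W-\widetilde W(t_{n-1})$ leaves $(-\alpha-\theta,\,1-\alpha-\theta)$. We may take $S_n=\theta n+\widetilde W(t_n)$.

The increments of $t_n$ are independent with mean $\sigma_\theta^2$. They are dominated by the exit time from $(-1,1)$, which has a finite exponential moment. By Bernstein's inequality, $\max_{n\le T}|t_n-\sigma_\theta^2n|\le T^{0.55}$ except with probability $O(Te^{-cT^{0.1}})$, for some $c>0$. By the reflection principle, $\widetilde W$ oscillates by at most $T^{0.3}/2$ on every interval of length $2T^{0.55}$ in $[0,2T]$, except with probability $O(Te^{-cT^{0.05}})$.

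Put $\sigma_\theta W_t=\widetilde W(\sigma_\theta^2t)$ and $V_t=\theta t+\sigma_\theta W_t$. Uniformly over $|\theta|\le5\delta$,
$$P\Big\{\sup_{0\le t\le T}|S_{\lfloor t\rfloor}-V_t|>T^{0.3}\Big\}=O(T^{-2}).\tag{14}$$
Outside this event, $U(m,M,a)$ lies between the two events $U_\beta=\{\min_{m\le t\le M}V_t>\beta\}$ with $\beta=\pm2T^{0.3}$. Note that $\beta/\sqrt m\to0$, because $\sqrt m\ge T^{5/16}$. It suffices to prove Equations (7) and (8) for $U_\beta$ along an arbitrary sequence of admissible $(m,M)$, which also gives uniformity.

*Equation (7).* Substituting $\theta=w/\sqrt m$ and rescaling time,
$$m\int_0^{5\delta}\theta P(U_\beta^c)\,d\theta=\int_0^{5\delta\sqrt m}w\,P\Big\{\min_{1\le t\le M/m}(wt+\sigma_\theta W_t)\le\frac{\beta}{\sqrt m}\Big\}\,dw.$$
Here $\delta\sqrt m\to\infty$ and $M/m\to\infty$. By time inversion and reflection, $P\{\inf_{t\ge1}W_t/t\le-x\}=2\Phi(-x)$ for $x>0$. So the probability in the integrand tends to $2\Phi(-w/\sigma)$. For $w\ge2$ and large $T$, it is at most $2\Phi(-2(w-1))$, since $\sigma_\theta\le1/2$. Dominated convergence gives the limit $\int_0^\infty2w\Phi(-w/\sigma)\,dw=\sigma^2/2$.

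*Equation (8).* Put $\theta=-w/\sqrt T$ and $s=M-m$. Write $V_m=\theta m+\sigma_\theta\sqrt m\,\xi$ with $\xi$ standard normal, and set
$$v=\frac{(V_m-\beta)^+}{\sigma_\theta\sqrt s},\qquad u=-\frac{\theta\sqrt s}{\sigma_\theta}.$$
A unit-time Brownian bridge from $v\ge0$ to $z>0$ stays positive with probability $1-e^{-2vz}$. Therefore
$$P(U_\beta\mid\xi)=Q(v,u):=\int_0^\infty\phi(z-v+u)(1-e^{-2vz})\,dz.$$
For fixed $(w,\xi)$, we have $v\sqrt{T/m}\to\xi^+$, $v\to0$, and $u\to w/\sigma$. Hence
$$\sqrt{T/m}\;Q(v,u)\to2\xi^+\int_0^\infty z\,\phi(z+w/\sigma)\,dz.$$

For large $T$, uniformly in $w$, we have $v\le v\sqrt{T/m}\le2(|\xi|+1)$ and $u\ge w$. Also, $1-e^{-2vz}\le2ve^z$ gives $Q(v,u)\le2ve^{1/2+v-u}$. Thus $\sqrt{T/m}\,Q$ is dominated by the integrable function $4(|\xi|+1)e^{5/2+2|\xi|-w}$. By dominated convergence,
$$\frac T{\sqrt m}\int_{-5\delta}^0P(U_\beta)\,d\theta\to2\,\mathbb E[\xi^+]\;\sigma\int_0^\infty z\Phi(-z)\,dz=\frac{\sigma}{\sqrt{8\pi}}.\qquad\square$$

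### EC.3 | Proof of Lemma 3

*Last-exit decomposition.* Let $Z_n=\sum_{j\le n}Y_j$ and $\Lambda=\max\{0\le n\le T:S_n\le B\}$. Then $\tau<\infty$ if and only if $\tau\le\Lambda$. Below, $n$ and $n'$ range over the possible values of $\Lambda$ that are smaller than $T$.

If $\Lambda=n$, then $Z_n\le\alpha n+B<Z_n+1$, so $Z_n=k_n:=\lfloor\alpha n+B\rfloor$. The sequences with $\Lambda=n$ are thus exactly the concatenations of two pieces. The first is any prefix of length $n$ with $k_n$ ones. The second is any continuation from $(n,k_n)$ with $Z_t>\alpha t+B$ for $n<t\le T$.

All these prefixes are equally likely under every $P_\theta$. Let $s_n$ be the fraction of them on which $\tau\le n$. Then
$$P_\theta\{\tau<\infty,\ \Lambda=n\}=s_nP_\theta\{\Lambda=n\},$$
and $s_n$ does not depend on $\theta$. Define the positive numbers
$$J_n^+=\varpi\int_0^{5\delta}\theta P_\theta\{\Lambda=n\}\,d\theta,\qquad J_n^-=g\int_{-5\delta}^0P_\theta\{\Lambda=n\}\,d\theta.$$
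The left side of Equation (9) is at least
$$\sum_n\{s_nJ_n^++(1-s_n)J_n^-\}\ge\sum_n\min\{J_n^+,J_n^-\}.\tag{15}$$

*Monotonicity.* Let $\mathcal N(n,z)$ count the continuations from $(n,k_n)$ described above that end with $Z_T=z$. We claim that, for $n<n'$ and $z<z'$,
$$\mathcal N(n,z)\,\mathcal N(n',z')\le\mathcal N(n,z')\,\mathcal N(n',z).\tag{16}$$
Take a pair of paths counted on the left. At time $n'$, the first is above the line $\alpha t+B$ and hence above the second. At time $T$, it is below the second. Their difference changes by at most one per step, so they meet. Exchanging their tails at the first meeting keeps both above the line and is injective. This proves Equation (16).

Let $\omega_\theta(z)=(\alpha+\theta)^z(1-\alpha-\theta)^{T-z}$, so that $P_\theta\{\Lambda=n\}=\binom n{k_n}\sum_z\mathcal N(n,z)\omega_\theta(z)$. For $\theta'<\theta$, the difference
$$P_\theta\{\Lambda=n\}P_{\theta'}\{\Lambda=n'\}-P_\theta\{\Lambda=n'\}P_{\theta'}\{\Lambda=n\}$$
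is a positive multiple of
$$\sum_{z<z'}\big[\mathcal N(n,z')\mathcal N(n',z)-\mathcal N(n,z)\mathcal N(n',z')\big]\big[\omega_\theta(z')\omega_{\theta'}(z)-\omega_\theta(z)\omega_{\theta'}(z')\big].$$
Both brackets are nonnegative. Multiplying by $\varpi g\theta$ and integrating over $-5\delta<\theta'<0<\theta<5\delta$ gives $J_n^+J_{n'}^-\ge J_{n'}^+J_n^-$. So $J_n^+/J_n^-$ is nonincreasing. For some $m\in\{0,\dots,T\}$ that does not depend on $\tau$, the right side of Equation (15) therefore equals
$$\sum_{n<m}J_n^-+\sum_{m\le n<T}J_n^+.$$

*Evaluation.* We have $\{\Lambda<m\}=U(m,T,B)$. Hoeffding's inequality gives $P_\theta\{\Lambda=T\}\le\exp\{-2T[(\theta-B/T)^+]^2\}$, so $\int_0^{5\delta}\theta P_\theta\{\Lambda=T\}\,d\theta=O(1/T)$. The lower bound becomes
$$\varpi\int_0^{5\delta}\theta P_\theta\{U(m,T,B)^c\}\,d\theta+g\int_{-5\delta}^0P_\theta\{U(m,T,B)\}\,d\theta-O(1/T).$$
The first integral decreases in $m$, and the second increases. By Lemma 2, the first is at least of order $T^{-5/8}$ if $m<T^{5/8}$, and the second is at least of order $T^{-7/12}$ if $m>T^{5/6}$. Both orders exceed $T^{-2/3}$.

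For the remaining $m$, Lemma 2 and the arithmetic–geometric mean inequality give the lower bound
$$(1-o(1))\Big[\frac{\varpi\sigma^2}{2m}+\frac{g\sigma\sqrt m}{\sqrt{8\pi}\,T}\Big]\ge(1-o(1))\;3\Big(\frac{\varpi\sigma^2}{2}\cdot\frac{g^2\sigma^2}{32\pi T^2}\Big)^{1/3}.$$
This is the right side of Equation (9). □

### EC.4 | Proof of Proposition 1

Fix a face $\mathcal F_{hi}$, and consider $p=\psi+\theta e_{hi}$ with $\psi\in\mathcal F_{hi}$ and $-T^{-1/2}\le\theta<0$. For $c\in(0,1)$, define $\varepsilon_c>0$ by $3\varepsilon_c=P\{\sigma_h\min_{c\le t\le1}W_t>2\}$. By Equation (14) and Brownian scaling, for large $T$ and uniformly in $\theta$,
$$P_p\{Z_{hi}(n)-\alpha_hn>B\text{ for all }cT\le n\le T\}\ge2\varepsilon_c.$$
If this event occurs and $N_i\ge cT$, Equation (3) gives $\hat b\ne i$, and the loss is at least $g^\circ(\psi)>0$.

The range of $\theta$ has length $T^{-1/2}$. By Fatou's lemma, it therefore suffices to find $c$ and a set of $\psi$ of positive measure such that, for each such $\psi$, all large $T$, and all these $\theta$,
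$$P_p\{N_i\ge cT\}\ge1-\varepsilon_c.\tag{17}$$

*Rule 1.* Take $c=1/(2K)$.

*Rule 2.* As $\theta\uparrow0$, we have $\eta_i\le d(p_{hi},\alpha_h)\to0$. The other scores are positive and do not depend on $\theta$, because the cut points depend only on the objective values. Hence $N_i/T\to1$.

*Rule 3.* Give ratio $1/2$ to solution $i$ and split the rest equally. All terms of Equation (4) other than $d(p_{hi},\alpha_h)/2$ are then positive and independent of $\theta$. So $\Gamma^*(p)\ge d(p_{hi},\alpha_h)/2$ for small $|\theta|$. Since $\Gamma(\rho,p)\le\rho_i\,d(p_{hi},\alpha_h)$, every maximizer has $\rho_i\ge1/2$.

*Rule 4.* In iteration $j$, this algorithm evaluates the scores of Remark 1 at the current posterior means. It then raises each count to its target share of the nominal budget $t_j=Kn_0+j\Delta$, where $n_0$ is now its constant initial sample size and $\Delta$ is its increment.

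Restrict $\psi$ to a small closed ball in $\mathcal F_{hi}$ on which a second solution is feasible. Choose $\gamma>0$ small relative to the other margins and to the distance from the boundary of $\Omega$. Suppose all posterior means stay within $\gamma$ of $p$. Whether or not $i$ looks feasible, its score is then bounded above, and all other scores are bounded away from zero. Its target share is therefore at least some $c_0>0$ that does not depend on $n_0$.

After iteration $j$, we have $N_i\ge c_0t_j-1$, and every count is at most $t_j+1$. If the budget runs out in iteration $j+1$, then $T\le K(t_j+\Delta+1)$. Thus $N_i\ge cT$ for large $T$, with $c=c_0/(2K)$.

Finally, apply Lemma 1 and sum Hoeffding's inequality over $n\ge n_0$. Once $n_0$ is a sufficiently large constant, the posterior means stay within $\gamma$ of $p$ with probability at least $1-\varepsilon_c$. This proves Equation (17). □
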